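\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\renewcommand{\b}{\mathbf{b}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bi}[1]{\widehat{#1}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Condorcet Markets with Finite Taxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how closely an information market with bounded endowments can reproduce the optimal weighted majority rule of Condorcet's binary model, when traders do not learn from prices. Airiau, Dupuis and Grossi obtained this rule from price-taking Kelly traders in the limit of an infinite tax parameter, where all stakes vanish. We give a tax with a finite parameter $k>1$ that implements the rule exactly, for any number of such traders with competences at most $1-\varepsilon_k$, where $\varepsilon_k\sim e^{-2k}$. For unrestricted competences it loses at most $\varepsilon_k$ in accuracy. This is asymptotically optimal among deterministic taxes that induce continuous demands and stakes at least as large. The earlier tax loses $\Theta(1/k)$ with stakes that are no larger. For unknown, heterogeneous utilities with risk aversion at most $R$, we determine for all large $k$ the exact minimax loss of deterministic taxes at market depth $1/k$. It is about $0.224R/k$. Both constructions have versions for traders who anticipate their effect on the price, the first one for sufficiently large juries.
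\end{abstract}

\section{Introduction}

An information market lets agents trade securities whose payout depends on an uncertain event, and its price is read as a collective forecast. Which forecast emerges depends on the traders' attitudes to risk. Traders with logarithmic (Kelly) utility produce a wealth-weighted average of their beliefs \cite{blp}. Traders with constant absolute risk aversion and no budget constraint produce a weighted average of their log-odds \cite{pw}.

Airiau, Dupuis and Grossi \cite{adg} placed such markets in the setting of Condorcet's jury theorem and compared the alternative with the higher price to the winner of an election. They matched risk-neutral traders with simple majority, and Kelly traders with weights linear in competence. Their strongest result \cite[Theorem 5]{adg} concerns {\em perfect majority}, the rule with log-odds weights, which has maximal accuracy \cite{np,gof}. A Kelly market with a suitable tax on winnings approaches this rule as the tax parameter tends to infinity. In that limit nobody stakes anything, and no error bound is given for a finite tax. Traders are also assumed to be price takers with identical utilities, and lifting these two assumptions is left open in \cite{adg}.

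This leads to our question: {\em how accurate can a taxed market be while its traders still have something at stake?}

\paragraph{Contribution}
We measure a market by the accuracy it loses against perfect majority, under the least favorable choice of equilibrium and tie-breaking. As in \cite{adg}, traders have unit endowments and do not update on prices.
\begin{enumerate}
\item For price-taking Kelly traders we give a finite tax on winnings under which a trader of competence $q$, at price $\frac12$, stakes $\min\{\frac{1}{2k}\ln\frac{q}{1-q},\,2q-1\}$. For every jury size, the market coincides with perfect majority if all competences are at most $1-\varepsilon_k$, and it always loses at most $\varepsilon_k=(1+o(1))e^{-2k}$ (Theorem~\ref{th:exact}).

\item Among deterministic taxes with continuous demands, none is exact for all competences, and none with stakes as large as ours has asymptotically smaller worst-case loss (Theorem~\ref{th:lower}). The tax of \cite{adg} is exact for no finite parameter. With parameter $2k$ its stakes at price $\frac12$ are at most ours, and its worst-case loss is $\Theta(1/k)$ (Proposition~\ref{prop:adg}).

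\item Let utilities be concave, heterogeneous and unknown, with absolute risk aversion at most $R\le k$ at wealth $\frac12$ and above. Then one fee keeps the loss below $\max\{0.224R/k,\,e^{-k/2}\}$ for all juries (Theorem~\ref{th:fee}). For large $k$, this fee is exactly minimax among deterministic taxes of the same depth, a measure of the risk that traders take on (Theorem~\ref{th:minimax}).

\item In a bidding game where traders anticipate their effect on the price, the upper bound for unknown utilities holds at the unique pure Nash equilibrium (Theorem~\ref{th:nash}). For $n\ge k\ge5$ Kelly traders with log-odds at most $k/4$, perfect majority is implemented exactly in dominant strategies (Theorem~\ref{th:dominant}).
\end{enumerate}

Several ingredients are borrowed. Our tax makes Kelly traders imitate the demand that Pennock and Wellman \cite{pw} derived for constant risk aversion. Our fee is built from Hanson's logarithmic market scoring rule \cite{hanson}, which Chakraborty and Das \cite{cd} showed to act as an opinion pool for risk-averse agents who trade in sequence. The payoffs of its strategic version are those of a no-arbitrage wagering mechanism \cite{cdpv}. The minimax lower bound quantifies a familiar obstacle: bets confound beliefs with risk attitudes \cite{kw}.

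\paragraph{Paper outline}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:prices} defines the two tax schemes and computes their equilibria. Section~\ref{sec:perfect} treats Kelly traders, Section~\ref{sec:unknown} unknown utilities, and Section~\ref{sec:strategic} strategic traders. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conc} concludes. An auxiliary estimate on voting is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Collective truth-tracking}

Write $\sigma(t)=1/(1+e^{-t})$ and $\logit=\sigma^{-1}$. The state of the world is $A$ or $B$, with equal prior probabilities. Each agent $i\in N=\{1,\dots,n\}$ receives a signal $y_i\in\{1,-1\}$, where $1$ points to $A$. Given the state, signals are independent, and $y_i$ is correct with probability $q_i\in(\frac12,1)$. We call $q_i$ the {\em competence} of $i$ and $\ell_i=\logit q_i$ her {\em strength}. Her belief in $A$ is $b_i=\sigma(y_i\ell_i)$. The {\em binarization} $\bi{b}$ of a probability $b$ is $\{A\}$, $\{B\}$ or $\{A,B\}$ according to whether $b$ is above, below or equal to $\frac12$.

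The {\em accuracy} $\acc_\q(d)$ of a rule $d:\{1,-1\}^n\to\{A,B\}$ is the probability that it outputs the true state, and $\acc^*_\q=\max_d\acc_\q(d)$. An {\em aggregator} maps signal profiles to nonempty subsets of $\{A,B\}$. Its {\em loss} at $\q$ is the largest value of $\acc^*_\q-\acc_\q(d)$ over the rules $d$ that select from it.

\subsection{Voting and market mechanisms}

\subsubsection{Voting mechanisms}
For weights $w_i\ge0$, the weighted majority $M^\w(\bi{\b})$ is $\{A\}$, $\{B\}$ or $\{A,B\}$ according to whether $\sum_iw_iy_i$ is positive, negative or zero. {\em Perfect majority} has $w_i=\ell_i$. Its weighted sum is the posterior log-odds of $A$, which explains the following result.

\begin{theorem}[\cite{np,gof}]\label{th:np}
Perfect majority has zero loss at every $\q$.
\end{theorem}

To handle other weights, define for $r\ge1$
\[
\Delta(r)=\max_{t\ge0}\big(\sigma(rt)-\sigma(t)\big).
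\]
We have $\sigma(rt)-\sigma(t)=\int_t^{rt}s\sigma'(s)\frac{ds}{s}$. The function $s\sigma'(s)$ has logarithmic derivative $1/s-\tanh(s/2)$, so it is unimodal. Its maximum is $\gamma=0.2238\ldots$, attained at $s=1.543\ldots$ Hence for $r>1$ the maximum defining $\Delta(r)$ is attained at some $t\in(0,2)$, and
\begin{equation}\label{eq:Delta}
\Delta(r)\le\gamma\ln r,\qquad \Delta(r)\sim\gamma\ln r\quad(r\to1).
\end{equation}
We use the following tool, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:weights}
Let $r\ge1$ and $L>0$. Suppose that every agent has $0<w_i\le\ell_i$, and that she satisfies $\ell_i\le rw_i$ or $w_i\ge L$. Then the loss of $M^\w$ is at most $\max\{\Delta(r),\sigma(-L)\}$.
\end{lemma}

\subsubsection{Markets}
An $A$-security costs $p\in(0,1)$ and pays $1$ in state $A$. A $B$-security costs $1-p$ and pays $1$ in state $B$. A {\em position} $z$ consists of $z$ $A$-securities if $z\ge0$, and of $|z|$ $B$-securities otherwise. Its cost is the trader's {\em stake}. For either sign of $z$, the profit before tax is $(1-p)z$ in state $A$ and $-pz$ in state $B$. Every trader has endowment $1$. Throughout, $\lambda=\logit p$, and $\beta=\logit b$ for a belief $b$.

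\begin{definition}[Tax scheme]\label{def:tax}
A tax scheme specifies, for each price $p$, a set $Z(p)\ni0$ of admissible positions and net profits $g_A(p,z)$ and $g_B(p,z)$ that vanish at $z=0$ and satisfy
\[
-1\le g_A(p,z)\le(1-p)z,\qquad -1\le g_B(p,z)\le-pz.
\]
It is symmetric in the alternatives: $Z(1-p)=-Z(p)$ and $g_B(p,z)=g_A(1-p,-z)$.
\end{definition}
So taxes are deterministic and nonnegative, and nobody ends in debt. A scheme does not depend on $n$, on $\q$, or on the identity of the trader.

\paragraph{Utility}
A utility function $u$ is increasing and concave on $[0,\infty)$, with $u(0)=-\infty$ allowed. A trader with belief $b$ maximizes
\[
U(z)=b\,u\big(1+g_A(p,z)\big)+(1-b)\,u\big(1+g_B(p,z)\big).
\]
Following \cite{adg}, she is {\em Naive} if $u(x)=x$ and {\em Kelly} if $u(x)=\ln x$. For $R>0$, let $\U_R$ be the class of utilities that are twice continuously differentiable on $[\frac12,\infty)$ and satisfy $u'>0$ and $-u''/u'\le R$ there. The class $\U_2$ contains Naive traders, Kelly traders, and Kelly traders with any amount of outside wealth.

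\paragraph{Equilibria}
A {\em competitive equilibrium} is a price $p$ together with optimal positions $z_i$ such that $\sum_iz_i=0$. This is the clearing condition of \cite{adg}. As an aggregator, a market returns the union of $\bi{p}$ over its equilibrium prices, or $\{A,B\}$ if there are none. Its {\em worst-case loss} on a class of utilities is the supremum of its loss over all $n$, all $\q$, and all assignments of utilities from the class.

A scheme is {\em regular} for $u$ if, for every belief $b$, the optimal position $z(p,b)$ exists, is unique, and is continuous in $p$. We call $z(p,b)$ the {\em demand}.

\section{Equilibrium Prices in Taxed Markets}\label{sec:prices}

We first reduce markets to elections, and then compute demands under our two schemes.

\subsection{Positions at price one half act as voting weights}

\begin{lemma}\label{lem:sign}
Let a scheme be regular for every trader's utility, and put $v_i=z_i(\frac12,q_i)$. Then $v_i\ge0$, and for every signal profile some equilibrium satisfies $\bi{p}=M^\v(\bi{\b})$. If all demands are strictly decreasing in $p$, the equilibrium is unique and $\min_ib_i\le p\le\max_ib_i$.
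\end{lemma}
\begin{proof}
The expected net profit of a position $z$ is at most $(b-p)z$. If this is nonpositive, Jensen's inequality gives $U(z)\le U(0)$. By uniqueness, the demand is therefore zero or has the sign of $b-p$. So the continuous function $E(p)=\sum_iz_i(p,b_i)$ is nonnegative for $p\le\min_ib_i$ and nonpositive for $p\ge\max_ib_i$. By symmetry, $E(\frac12)=\sum_iv_iy_i$. The intermediate value theorem gives a root with $\sgn(p-\frac12)=\sgn E(\frac12)$, and also a root between the extreme beliefs. A strictly decreasing $E$ has only one root. \qed
\end{proof}

\subsection{A calibrated tax makes Kelly demand linear in log-odds}

Fix $k>1$. Under the {\em calibrated tax}, a trader with position $z\in[0,1/p]$ loses her stake $pz$ in state $B$. In state $A$ she ends with the wealth $W(z)$ given by
\begin{equation}\label{eq:tax}
\ln W(z)=(1-p)\int_0^z\min\left\{\frac{e^{-kt}}{1-pt},\ \frac{1}{1+(1-p)t}\right\}dt.
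\end{equation}
Negative positions are treated symmetrically.

The second term of the minimum gives $W(z)\le1+(1-p)z$, and then $0<W'(z)\le1-p$. Thus only winnings are taxed, as in \cite{adg}, and the marginal tax rate lies in $[0,1)$.

\begin{lemma}\label{lem:kelly}
Under the calibrated tax, a Kelly trader has the unique optimal position
\[
z(p,b)=\sgn(b-p)\,\min\left\{\frac{|\beta-\lambda|}{k},\ \frac{|b-p|}{p(1-p)}\right\}.
\]
It is continuous and strictly decreasing in $p$.
\end{lemma}
\begin{proof}
For $0\le z<1/p$ put
\begin{equation}\label{eq:h}
h(p,z)=\ln\frac{1+(1-p)z}{1-pz},\qquad m(z)=\max\{kz,\,h(p,z)\}.
\end{equation}
Then $(\ln W)'(z)=(1-p)e^{-m(z)}/(1-pz)$, and so
\[
U'(z)=\frac{(1-b)p}{1-pz}\left(e^{\beta-\lambda-m(z)}-1\right).
\]
The function $m$ increases strictly and continuously from $0$ to $\infty$. If $b\le p$, then $U$ is strictly decreasing on $z\ge0$. If $b>p$, its unique maximizer on $z\ge0$ solves $m(z)=\beta-\lambda$. This is the smaller of the solutions of $kz=\beta-\lambda$ and of $h(p,z)=\beta-\lambda$, and the latter solution is $\frac{b-p}{p(1-p)}$. The case $z\le0$ is symmetric, which proves the formula.

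Both $(\beta-\lambda)/k$ and $\frac{b-p}{p(1-p)}=\frac bp-\frac{1-b}{1-p}$ are continuous and strictly decreasing in $p$, and both vanish at $p=b$. The last claim follows. \qed
\end{proof}

\subsection{A logarithmic fee limits the effect of risk aversion}

Let $\varphi(x)=\ln(1+e^x)$, so that $\varphi'=\sigma$. For $k>0$ and $\theta\in[0,1)$ define
\begin{equation}\label{eq:C}
C_\theta(\lambda,z)=\frac{1-\theta}{k}\big(\varphi(\lambda+kz)-\varphi(\mu)\big),\qquad\mu=\lambda-\frac{\theta kz}{1-\theta}.
\end{equation}
Price takers correspond to $\theta=0$. The value $\theta=1/n$ is used in Section~\ref{sec:strategic}.

Under the {\em logarithmic fee}, $g_A=z-C_0$ and $g_B=-C_0$. By Jensen's inequality, $C_0=\frac1k\ln(1-p+pe^{kz})\ge pz$. So the trader pays the same fee $C_0-pz\ge0$ in both states. We admit the positions that lose at most $\frac12$. These form the interval $Z(p)=[z_-(p),z_+(p)]$ with
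\[
z_+(p)=\frac1k\ln\left(1+\frac{e^{k/2}-1}{p}\right),\qquad z_-(p)=-z_+(1-p).
\]
The scheme is symmetric, because $\varphi(-x)=\varphi(x)-x$ gives
\begin{equation}\label{eq:sym}
C_\theta(-\lambda,-z)=C_\theta(\lambda,z)-z.
\end{equation}

For $u\in\U_R$ let $a=-u''/u'$ on $[\frac12,\infty)$, and set $a(x)=a(\frac12)$ for $x<\frac12$. Define, for all real $\lambda$ and $z$,
\[
H_\theta(\lambda,z)=\lambda+kz+\int_{1-C_\theta(\lambda,z)}^{1-C_\theta(\lambda,z)+z}a(x)\,dx.
\]

\begin{lemma}\label{lem:H}
Let $u\in\U_R$ and $k\ge R$. Then $H_\theta$ is strictly increasing in each argument. The equation $H_\theta(\lambda,z)=\beta$ has a unique solution $z=\zeta(\lambda,\beta)$, which is continuous and strictly decreasing in $\lambda$. For $\ell>0$,
\[
\zeta(0,-\ell)=-\zeta(0,\ell),\qquad k\,\zeta(0,\ell)\le\ell\le(k+R)\,\zeta(0,\ell).
\]
\end{lemma}
\begin{proof}
Drop the subscript $\theta$. From \eqref{eq:C},
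\[
\partial_zC=(1-\theta)\sigma(\lambda+kz)+\theta\sigma(\mu),\qquad
\partial_\lambda C=\tfrac{1-\theta}{k}\big(\sigma(\lambda+kz)-\sigma(\mu)\big).
\]
So $0<\partial_zC<1$ and $|\partial_\lambda C|<1/k$. Since $0\le a\le R\le k$,
\begin{align*}
\partial_zH&=k+(1-\partial_zC)\,a(1-C+z)+\partial_zC\,a(1-C)\ge k,\\
\partial_\lambda H&=1+\partial_\lambda C\,\big(a(1-C)-a(1-C+z)\big)>0.
\end{align*}
The first inequality gives existence and uniqueness of $\zeta$. The implicit function theorem then gives continuity and monotonicity. By \eqref{eq:sym}, $H(-\lambda,-z)=-H(\lambda,z)$. Finally, $kz\le H(0,z)\le(k+R)z$ for $z\ge0$. \qed
\end{proof}

We write $\med$ for the median of three numbers.

\begin{lemma}\label{lem:fee}
Let $u\in\U_R$ and $k\ge R$. Under the logarithmic fee the unique optimal position is $\med\{z_-(p),\zeta(\lambda,\beta),z_+(p)\}$, with $\theta=0$. It is continuous and strictly decreasing in $p$.
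\end{lemma}
\begin{proof}
On $Z(p)$ the trader's wealth is at least $\frac12$ in both states, and
\[
U'(z)=b\,u'(1+g_A)\,\sigma(-\lambda-kz)-(1-b)\,u'(1+g_B)\,\sigma(\lambda+kz).
\]
As $\ln u'(1+g_B)-\ln u'(1+g_A)=\int_{1+g_B}^{1+g_A}a$, the sign of $U'(z)$ is that of $\beta-H_0(\lambda,z)$. Lemma~\ref{lem:H} gives the formula. All three arguments of the median are continuous and strictly decreasing in $p$. \qed
\end{proof}

\section{Markets for Perfect Elections at a Finite Tax}\label{sec:perfect}

In this section all traders are price-taking Kelly traders, as in \cite[Theorem 5]{adg}.

\subsection{Perfect majority and the calibrated tax}

For $k>1$, the function $2k\tanh(\ell/2)$ is bounded and strictly concave on $\ell\ge0$, and has slope $k$ at $0$. It therefore has a unique positive fixed point $L_k$, and it is at least $\ell$ exactly when $\ell\le L_k$. Put $\varepsilon_k=\sigma(-L_k)$.

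\begin{theorem}\label{th:exact}
Let $k>1$. For any number of Kelly traders, any $\q$ and any signal profile, the market with the calibrated tax has a unique competitive equilibrium. Its price satisfies
\[
\bi{p}=M^\w(\bi{\b}),\qquad w_i=\min\left\{\ln\frac{q_i}{1-q_i},\ 2k(2q_i-1)\right\}.
\]
If all $q_i\le1-\varepsilon_k$, this is perfect majority, ties included. For every $\q$ the loss is at most $\varepsilon_k$. As $k\to\infty$, $\varepsilon_k=(1+o(1))e^{-2k}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:kelly}, $k\,z(\frac12,q_i)=w_i$, so Lemma~\ref{lem:sign} gives uniqueness and the displayed identity. Now $2q_i-1=\tanh(\ell_i/2)$, and $q_i\le1-\varepsilon_k$ is equivalent to $\ell_i\le L_k$. In that case $w_i=\ell_i$. Otherwise $L_k\le w_i\le\ell_i$. Lemma~\ref{lem:weights} with $r=1$ and $L=L_k$ bounds the loss by $\varepsilon_k$.

For $k\ge2$ we have $\tanh(k/2)\ge\frac12$, so $L_k\ge k$. Hence $0\le2k-L_k=4k\,\sigma(-L_k)\le4ke^{-k}$. This tends to $0$, which gives the asymptotics. \qed
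\end{proof}

If beliefs are not too far apart, the price determines the whole posterior. This does not require a uniform prior or symmetric signals.

\begin{proposition}\label{prop:pool}
Let Kelly traders hold arbitrary beliefs with $|\beta_i-\beta_j|\le k-1$ for all $i,j$. Under the calibrated tax, the equilibrium price satisfies $\lambda=\frac1n\sum_i\beta_i$. If the beliefs arise from a common prior $\pi$ and conditionally independent signals, the posterior log-odds of $A$ given all signals is $n\lambda-(n-1)\logit\pi$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:kelly} the price lies between the extreme beliefs. For a trader with $b\ge p$, the number $\delta=\beta-\lambda$ is thus at most $k-1$, and
\[
\frac{b-p}{p(1-p)}=\frac{e^\delta-1}{1-p+pe^\delta}\ge1-e^{-\delta}\ge\frac{\delta}{1+\delta}\ge\frac\delta k.
\]
The case $b\le p$ is symmetric. So every demand equals $(\beta_i-\lambda)/k$, and clearing gives the first claim. By Bayes' rule the posterior log-odds is $\logit\pi+\sum_i(\beta_i-\logit\pi)$. \qed
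\end{proof}

\subsection{The limits of taxation}

Neither the competence bound nor the loss in Theorem~\ref{th:exact} can be removed by another regular scheme.

\begin{theorem}\label{th:lower}
Let a tax scheme be regular for Kelly traders, and put $v(\ell)=z(\frac12,\sigma(\ell))$.
\begin{enumerate}
\item Suppose that every equilibrium agrees with perfect majority, for all juries with strengths at most $L$. Then $v(\ell)=c\ell$ on $(0,L]$, for some $0<c<2/L$. In particular, the scheme cannot implement perfect majority for all juries.
\item If $v(k)\ge1$, the worst-case loss is at least $\sigma(-k)^2=(1+o(1))e^{-2k}$, already on juries of three.
\end{enumerate}
\end{theorem}
\begin{proof}
At price $\frac12$, an admissible position $z\ge2$ leaves no wealth in state $B$ and has utility $-\infty$. So $0\le v(\ell)<2$ for all $\ell$.

1. Take $j$ traders of strength $\ell\le L$ with signal $A$, and $j'$ traders of strength $\ell'\le L$ with signal $B$. By Lemma~\ref{lem:sign}, $jv(\ell)-j'v(\ell')$ must have the sign of $j\ell-j'\ell'$. The case $j'=0$ shows $v(\ell)>0$. Letting $j'/j$ range over the positive rationals shows $v(\ell)/v(\ell')=\ell/\ell'$. Hence $v$ is linear on $(0,L]$, and $cL=v(L)<2$. No $c>0$ satisfies this for all $L$.

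2. Take two traders of strength $k$ and a third of competence $q_3$. We have $2v(k)\ge2>v(\ell_3)$. So whenever the first two signals are wrong, Lemma~\ref{lem:sign} gives an equilibrium that selects the wrong alternative. Since $\acc^*_\q\ge q_3$, the loss is at least $\sigma(-k)^2-(1-q_3)$. Let $q_3\to1$. \qed
\end{proof}

The calibrated tax has $v(k)=1$ for $k\ge2$, so it matches the second bound up to a factor $1+o(1)$. On $(0,L_k]$ its slope is $1/k=(1-2\varepsilon_k)\cdot2/L_k$, so it also matches the first bound up to the factor $1-2\varepsilon_k$.

We now compare it with the tax of \cite{adg}, whose parameter we call $K$. There, a trader who stakes $s$ on $A$ ends with $1+\frac{1-p}{Kp}(1-e^{-Ks})$ in state $A$ and with $1-s$ in state $B$.\footnote{The tax is applied to net winnings, as in the first-order condition in the proof of \cite[Lemma 6]{adg}.}

\begin{proposition}\label{prop:adg}
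Consider Kelly traders under the tax of \cite{adg}. At price $\frac12$, a trader of competence $q$ and strength $\ell$ stakes at most $\min\{\ell/K,\,2q-1\}$. For every $K>0$ and $\bar q>\frac12$, the market contradicts perfect majority on some jury of three with competences below $\bar q$. Its worst-case loss is $\Theta(1/K)$ as $K\to\infty$.
\end{proposition}
\begin{proof}
Expected utility is strictly concave in the stake $s$. For $b>p$ the first-order condition reads
\[
\beta=Ks+\ln\left(e^\lambda+\frac{1-e^{-Ks}}{K}\right)-\ln(1-s).
\]
The right side is strictly increasing in $\lambda$, and increases strictly from $\lambda$ to $\infty$ as $s$ runs over $[0,1)$. So $s$ and $z=s/p$ are continuous and strictly decreasing in $p$, and tend to $0$ as $p\to b$. The case $b<p$ is symmetric. By Lemma~\ref{lem:sign}, the market implements $M^\w$, where $w_i$ is $K$ times the stake at price $\frac12$. That is, $\ell_i=f(w_i)$ with
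\[
f(w)=w+\ln\left(1+\frac{1-e^{-w}}{K}\right)-\ln\left(1-\frac wK\right).
\]
We have $f(Ks)\ge Ks$ and $e^{f(Ks)}=\frac{e^{Ks}+(e^{Ks}-1)/K}{1-s}\ge\frac{1+s}{1-s}$. These inequalities give the bound on stakes.

Suppose $f(2w)<2f(w)$, and choose $w'>2w$ with $f(w')<2f(w)$. In the jury with weights $(w,w,w')$, the market always follows the third trader. Perfect majority follows the first two whenever they agree. The loss is therefore at least
\begin{equation}\label{eq:three}
\frac{e^{2f(w)}-e^{f(w')}}{(1+e^{f(w)})^2\,(1+e^{f(w')})}.
\end{equation}
For fixed $K$, Taylor expansion gives $2f(w)-f(2w)=w^2/K+O(w^3)$. So every small $w$ yields such a jury.

For $w=1$ and $K\to\infty$, we have $f(1)\to1$, $f(2)\to2$ and $2f(1)-f(2)=(1-e^{-1})^2/K+O(K^{-2})$. Letting $w'\downarrow2$ in \eqref{eq:three} gives a worst-case loss of $\Omega(1/K)$. Conversely, $w\le f(w)\le(1+3/K)w$ for $w\le K/2$. Lemma~\ref{lem:weights} with $r=1+3/K$ and $L=K/2$, together with \eqref{eq:Delta}, gives $O(1/K)$. \qed
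\end{proof}

\section{Truth-Tracking under Unknown Utilities}\label{sec:unknown}

The calibrated tax is tailored to one utility function. The logarithmic fee needs only a bound on risk aversion.

\begin{theorem}\label{th:fee}
Let $k\ge R$. For any number of traders with utilities in $\U_R$, possibly all different, and any $\q$, the market with the logarithmic fee has a unique competitive equilibrium at each signal profile. There are weights $\w$, independent of the signals, with $\bi{p}=M^\w(\bi{\b})$. The loss is at most
\begin{equation}\label{eq:bound}
\max\big\{\Delta(1+R/k),\ \sigma(-k/2)\big\}\le\max\big\{0.224\,R/k,\ e^{-k/2}\big\}.
\end{equation}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:sign} and \ref{lem:fee} give the first two claims, with $w_i=k\min\{\zeta_i(0,\ell_i),\,z_+(\frac12)\}$. Note that $kz_+(\frac12)=\ln(2e^{k/2}-1)\ge k/2$. By Lemma~\ref{lem:H}, every trader has $0<w_i\le\ell_i$, and she satisfies $\ell_i\le(1+R/k)w_i$ or $w_i\ge k/2$. Apply Lemma~\ref{lem:weights} and \eqref{eq:Delta}. \qed
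\end{proof}

This bound is of order $1/k$, far above that of Theorem~\ref{th:exact}. To show that the gap is unavoidable, we compare schemes under which traders take on equal amounts of risk. The {\em exposure} of a position is $g_A-g_B$, the difference between the final wealths in the two states.

\begin{definition}[Depth]
A scheme has depth at least $1/k$ if, at price $\frac12$ and for each $t\in(0,2]$, a Naive trader with belief $\sigma(t)$ has an optimal position with exposure at least $t/k$.
\end{definition}

For $k\ge4$ the logarithmic fee has depth at least $1/k$, since such a trader chooses $z=t/k$ and her exposure is $z$.

\begin{theorem}\label{th:minimax}
Every tax scheme of depth at least $1/k$ has worst-case loss at least $\Delta(1+R/k)$ on $\U_R$, already on juries of two. Consequently, suppose $k\ge\max\{R,4\}$ and $\sigma(-k/2)\le\Delta(1+R/k)$. Then the least worst-case loss among these schemes is exactly $\Delta(1+R/k)$, and the logarithmic fee attains it.
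\end{theorem}
\begin{proof}
Let $r=1+R/k$, and let $t\in(0,2)$ attain $\Delta(r)$. At price $\frac12$, a Naive trader with belief $\sigma(t)$ has an optimal position $z^*$ with net profits $(g_A^*,g_B^*)$ and exposure $D\ge t/k$.

Take a second trader with $u(x)=-e^{-Rx}$ and belief $b=\sigma(t+RD)$. We claim that $z^*$ is optimal for her as well. By concavity, any position $z$ with net profits $(g_A,g_B)$ satisfies
\[
U(z)-U(z^*)\le b\,u'(1+g_A^*)(g_A-g_A^*)+(1-b)\,u'(1+g_B^*)(g_B-g_B^*).
\]
The two coefficients have ratio $e^{t+RD}e^{-RD}=e^t$. So the right side is a positive multiple of $\sigma(t)(g_A-g_A^*)+\sigma(-t)(g_B-g_B^*)$. This is nonpositive because $z^*$ is optimal for the Naive trader, which proves the claim.

Form the jury of these two traders, with strengths $t$ and $t+RD$. When their signals differ, the positions $z^*$ and $-z^*$ clear the market at price $\frac12$. So some rule selecting from the market follows the Naive trader at every disagreement. Its accuracy is at most $\sigma(t)$, since following her is also optimal when the signals agree. On the other hand, $\acc^*_\q=\sigma(t+RD)\ge\sigma(rt)$. The loss is thus at least $\Delta(r)$. The last claim follows from Theorem~\ref{th:fee}. \qed
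\end{proof}

For fixed $R$ the conditions on $k$ hold for all large $k$, and the minimax loss is then $(\gamma+o(1))R/k$. Hence vanishing depth is necessary for vanishing loss on $\U_R$.

\begin{remark}[Ties]
The lower bound breaks a tie unfavorably. With a fair coin, the same jury loses at least $\Delta(r)/2$. The tie can be avoided if the scheme is regular for both utilities and the Naive demand at price $\frac12$ is strictly increasing in strength near $t$, as it is under the logarithmic fee. Raise the Naive trader's strength slightly. Lemma~\ref{lem:sign} then gives an equilibrium strictly on her side, and the bound $\Delta(r)$ follows in the limit.
\end{remark}

\section{Markets with Strategic Traders}\label{sec:strategic}

We now let $n\ge2$ traders account for their effect on the price. In the {\em bidding game} with limit $L$, trader $i$ chooses a bid $x_i\in[-L,L]$, which stands for the demand schedule $z_i=(x_i-\lambda)/k$. The market clears at $\lambda=\frac1n\sum_jx_j$. If $\mu_i$ is the mean of the other bids, then
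\begin{equation}\label{eq:impact}
z_i=\frac{n-1}{nk}(x_i-\mu_i),\qquad\lambda=\mu_i+\frac{kz_i}{n-1},\qquad x_i=\lambda+kz_i.
\end{equation}
Each trader evaluates outcomes with her own belief $b_i$, as before. Taxes may now depend on $n$. We use equilibria in pure strategies.

\subsection{Unknown utilities and Nash equilibrium}

Set $L=k/2$, and let the net profits of trader $i$ be $g_A=z_i-C_{1/n}(\lambda,z_i)$ and $g_B=-C_{1/n}(\lambda,z_i)$. By \eqref{eq:impact}, the number $\mu$ in \eqref{eq:C} equals $\mu_i$. With $\kappa=\frac{n-1}{nk}$ we obtain
\begin{equation}\label{eq:wager}
g_A=\kappa\ln\frac{\sigma(x_i)}{\sigma(\mu_i)},\qquad g_B=\kappa\ln\frac{\sigma(-x_i)}{\sigma(-\mu_i)}.
\end{equation}
These payoffs have the form studied in \cite{cdpv}. A trader who bids $\mu_i$ keeps her endowment, and nobody loses more than $\kappa L<\frac12$.

An individual fee can now be negative, but the operator never runs a deficit. Indeed, concavity gives $\ln\sigma(\mu_i)\ge\frac{1}{n-1}\sum_{j\ne i}\ln\sigma(x_j)$. Summing over $i$ shows that the traders' total profit in state $A$ is nonpositive. State $B$ is symmetric.

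\begin{theorem}\label{th:nash}
Let $k\ge R$ and $n\ge2$, and let all utilities lie in $\U_R$. At each signal profile, the bidding game with limit $k/2$ and payoffs \eqref{eq:wager} has a unique pure Nash equilibrium. There are weights $\w$, independent of the signals, with $\bi{p}=M^\w(\bi{\b})$. The loss satisfies the bound \eqref{eq:bound}.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:H} with $\theta=1/n$, and fix the bids of all traders but $i$. By \eqref{eq:wager}, the derivative of her expected utility in $x_i$ is
\[
\kappa\big[b_i\,u_i'(1+g_A)\,\sigma(-x_i)-(1-b_i)\,u_i'(1+g_B)\,\sigma(x_i)\big].
\]
As in Lemma~\ref{lem:fee}, this has the sign of $\beta_i-H_{1/n}(\lambda,z_i)$. Both $\lambda$ and $z_i$ increase with $x_i$, so $H_{1/n}(\lambda,z_i)$ increases strictly with $x_i$. Hence $x_i$ is a best response exactly when $H_{1/n}=\beta_i$, or $x_i=L$ and $H_{1/n}\le\beta_i$, or $x_i=-L$ and $H_{1/n}\ge\beta_i$. Equivalently, $z_i=\xi_i(\lambda)$, where
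\[
\xi_i(\lambda)=\med\left\{\frac{-L-\lambda}{k},\ \zeta_i(\lambda,\beta_i),\ \frac{L-\lambda}{k}\right\}.
\]
Nash equilibria therefore correspond one to one to the roots of $\sum_i\xi_i$, through $x_i=\lambda+k\xi_i(\lambda)$.

This sum is continuous and strictly decreasing. It is nonnegative at $-L$ and nonpositive at $L$. So it has exactly one root, whose sign is that of $k\sum_i\xi_i(0)=\sum_iw_iy_i$, where $w_i=\min\{k\zeta_i(0,\ell_i),\,k/2\}$. The bound on the loss follows as in Theorem~\ref{th:fee}. \qed
\end{proof}

\subsection{Kelly traders and dominant strategies}

For Kelly traders we calibrate the tax on winnings along the price path that the trader herself generates. Set $L=k/4$. Given $\mu_i$, a position $t\ge0$ corresponds by \eqref{eq:impact} to the price, bid and stake
\[
p(t)=\sigma\Big(\mu_i+\frac{kt}{n-1}\Big),\qquad x(t)=\logit p(t)+kt,\qquad s(t)=t\,p(t).
\]
A trader with position $z\ge0$ loses her stake $s(z)$ in state $B$. In state $A$ she ends with the wealth $W(z)$ given by
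\begin{equation}\label{eq:stax}
\ln W(z)=\int_0^ze^{-x(t)}\frac{s'(t)}{1-s(t)}\,dt.
\end{equation}
Negative positions are treated symmetrically.

\begin{theorem}\label{th:dominant}
Let $n\ge k\ge5$. In the bidding game with limit $k/4$ and payoffs \eqref{eq:stax}, each tax lies between zero and the trader's winnings. For a Kelly trader, the bid $\med\{-k/4,\beta_i,k/4\}$ is strictly dominant. If all traders are Kelly traders, the resulting price implements perfect majority whenever all $\ell_i\le k/4$, and its loss is at most $\sigma(-k/4)$ for every $\q$.
\end{theorem}
\begin{proof}
Put $\eta=kt/(n-1)$ and $p=p(t)$. Bids differ by at most $k/2$, so \eqref{eq:impact} gives $t\le\frac12$ and $\eta\le\frac{k}{2n}\le\frac12$. We have
\[
s'=p\big(1+(1-p)\eta\big)>0,\qquad1-s'=(1-p)(1-p\eta),\qquad e^{-x}=\frac{1-p}{p}e^{-kt}.
\]
In particular $W\ge1$.

The untaxed wealth of a winner is $1+z-s(z)$. So the tax is nonnegative if $e^{-x}\frac{s'}{1-s}\le\frac{1-s'}{1+t-s}$ for all $t\le z$. With $h$ as in \eqref{eq:h}, this inequality is equivalent to $h(p,t)+h(p,\eta)\le kt$. For $0\le c\le\frac12$ we have $h(p,c)\le c/(1-pc)\le2c$. Hence
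\[
h(p,t)+h(p,\eta)\le\Big(2+\frac{2k}{n-1}\Big)t\le\tfrac92\,t\le kt.
\]

For $z\ge0$, the derivative of expected utility in $z$ is $(1-b_i)\frac{s'(z)}{1-s(z)}\big(e^{\beta_i-x(z)}-1\big)$. It has the sign of $\beta_i-x_i$, and by symmetry the same holds for $z\le0$. This proves dominance. The resulting price implements $M^\w$ with $w_i=\min\{\ell_i,k/4\}$. Lemma~\ref{lem:weights} with $r=1$ and $L=k/4$ bounds the loss. \qed
\end{proof}

\section{Numerical examples}\label{sec:examples}

Take four price-taking Kelly traders with $\q=(0.77,0.6,0.6,0.6)$, and let only the first receive signal $A$.
\begin{itemize}
\item Perfect majority selects $B$, as $\ln\frac{0.77}{0.23}\approx1.208$ is less than $3\ln\frac{0.6}{0.4}\approx1.216$.
\item Under the tax of \cite{adg} with $K=4$, the stakes at price $\frac12$ are about $0.210$ on $A$ and $0.207$ in total on $B$. The market selects $A$.
\item Under the calibrated tax with $k=2$, these stakes are about $0.302$ and $0.304$. The market selects $B$.
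\end{itemize}

More generally, Theorem~\ref{th:exact} gives the following guarantees for juries of any size.
\begin{center}
\begin{tabular}{c@{\qquad}c@{\qquad}c}
\hline
$k$ & exact for competences up to & loss for any $\q$ below\\
\hline
$2$ & $0.978$ & $0.022$\\
$3$ & $0.997$ & $0.0026$\\
$5$ & $0.9999$ & $0.00005$\\
\hline
\end{tabular}
\end{center}

Now suppose the operator knows only that utilities lie in $\U_2$. With $k=20$, the logarithmic fee has worst-case loss $\Delta(1.1)\approx0.0213$, and no scheme of depth at least $1/20$ does better. This is the guarantee of the first row, with positions about ten times smaller.

\section{Discussion and Outlook}\label{sec:conc}

The limit in \cite[Theorem 5]{adg} is unnecessary for Kelly traders of bounded competence. A finite tax reproduces perfect majority, and the most competent traders may stake nearly their whole endowment. Shrinking the market is necessary when risk attitudes are unknown, and Theorem~\ref{th:minimax} gives the exact trade-off for large $k$.

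Three limitations remain. First, our traders do not draw inferences from prices or from other bids. Fully Bayesian traders would face the no-trade obstacle \cite{ms}. Second, the lower bounds concern competitive equilibria of the schemes in Definition~\ref{def:tax}. They do not cover randomized taxes or general games, and we do not know whether the condition $n\ge k$ in Theorem~\ref{th:dominant} can be avoided by another design. Third, all results concern two alternatives, and all but Proposition~\ref{prop:pool} assume a uniform prior and symmetric errors. The minimax loss without these assumptions is open.

\appendix

\section{Auxiliary result: voting with imperfect weights}\label{app}

The argument uses that accuracy is monotone, and optimal accuracy convex, in each competence. These facts also appear in Bai et al.\ \cite{bai}.

\begin{proof}[of Lemma~\ref{lem:weights}]
Fix $\w$ and a rule $d$ selecting from $M^\w$. All weights are positive, so changing a signal from $B$ to $A$ never changes $d$ from $A$ to $B$. Hence $\acc_\q(d)$ is nondecreasing in each $q_i$.

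Suppose first that $w_j\ge L$ for some $j$. Lower every $q_i$ to $\sigma(w_i)$. By Theorem~\ref{th:np}, $d$ is optimal for the lowered profile, so there it is at least as accurate as copying agent $j$. Thus $\acc_\q(d)\ge\sigma(w_j)\ge\sigma(L)$, and the loss is at most $\sigma(-L)$.

Otherwise $\ell_i\in[w_i,rw_i]$ for all $i$. The accuracy of any fixed rule is affine in each $q_i$, so $\acc^*_\q-\acc_\q(d)$ is convex in each $q_i$. Moving one coordinate at a time to an endpoint, we may assume $\ell_i=rw_i$ on some set $G\subseteq N$ and $\ell_i=w_i$ elsewhere. Put
\[
X=\sum_{i\in G}\ell_iy_i,\qquad Y=\sum_{i\notin G}\ell_iy_i.
\]
An optimal decision follows the sign of $X+Y$, while $d$ follows the sign of $X/r+Y$. So $d$ can be suboptimal only if $XY<0$ and $|X|/r\le|Y|<|X|$.

Given the state, $X$ and $Y$ are independent. Flipping all signals in $G$ shows that
\[
P(X=s\mid A)=e^sP(X=-s\mid A)=P(X=-s\mid B),
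\]
and the same holds for $Y$. So $(|X|,|Y|)$ is independent of the state. Conditionally on $|X|=s>0$ and $|Y|=t>0$, the signs of $X$ and $Y$ are independent signals of competence $\sigma(s)$ and $\sigma(t)$. The conditional loss is zero unless $t<s\le rt$. In that case it is at most the loss from following $Y$ at every disagreement, which is
\[
\sigma(s)\sigma(-t)-\sigma(-s)\sigma(t)=\sigma(s)-\sigma(t)\le\Delta(r).
\]
Averaging over $(s,t)$ completes the proof. \qed
\end{proof}

\begin{thebibliography}{11}

\bibitem{adg}
Airiau, S., Dupuis, N.K., Grossi, D.: Condorcet markets. In: Algorithmic Game Theory (SAGT 2024), pp. 501--519. Springer (2024). arXiv:2306.05028

\bibitem{bai}
Bai, S., Wang, D., Muller, T., Cheng, P., Chen, J.: Stability of weighted majority voting under estimated weights. In: AAMAS (2024). arXiv:2207.06118

\bibitem{blp}
Beygelzimer, A., Langford, J., Pennock, D.M.: Learning performance of prediction markets with Kelly bettors. In: AAMAS (2012). arXiv:1201.6655

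\bibitem{cd}
Chakraborty, M., Das, S.: Market scoring rules act as opinion pools for risk-averse agents. In: Advances in Neural Information Processing Systems, pp. 2359--2367 (2015)

\bibitem{cdpv}
Chen, Y., Devanur, N.R., Pennock, D.M., Vaughan, J.W.: Removing arbitrage from wagering mechanisms. In: ACM Conference on Economics and Computation (2014)

\bibitem{gof}
Grofman, B., Owen, G., Feld, S.L.: Thirteen theorems in search of the truth. Theory and Decision \textbf{15}, 261--278 (1983)

\bibitem{hanson}
Hanson, R.: Combinatorial information market design. Information Systems Frontiers \textbf{5}, 107--119 (2003)

\bibitem{kw}
Kadane, J.B., Winkler, R.L.: Separating probability elicitation from utilities. Journal of the American Statistical Association \textbf{83}, 357--363 (1988)

\bibitem{ms}
Milgrom, P., Stokey, N.: Information, trade and common knowledge. Journal of Economic Theory \textbf{26}, 17--27 (1982)

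\bibitem{np}
Nitzan, S., Paroush, J.: Optimal decision rules in uncertain dichotomous choice situations. International Economic Review \textbf{23}, 289--297 (1982)

\bibitem{pw}
Pennock, D.M., Wellman, M.P.: Representing aggregate belief through the competitive equilibrium of a securities market. In: Uncertainty in Artificial Intelligence (1997). arXiv:1302.1564

\end{thebibliography}

\end{document}
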